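# The Longest Simplex Path in a Random Linear Program with Few Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the expected number of simplex pivots, for all pivot rules at once, when the number $m$ of constraints is fixed and the number $n$ of variables grows. If the entries of the matrix and the objective are independent, with bounded densities and exponential tails, the bound is $n^{O(\ln^2 m/\ln\ln m)}$. For standard normal entries or entries uniform on $[0,1]$, and $m$ large, the exponent has the right order: with high probability some sequence of improving pivots from the origin has length $n^{\Omega(\ln^2 m/\ln\ln m)}$.

## 1. Introduction

Smale [1] proved that, for fixed $m$, the self-dual simplex algorithm solves a random linear program in an expected number of pivots bounded by a power of $\ln n$. Blair [2] found that a bound of this kind holds for every version of the algorithm which keeps dominated columns out of the basis. He also showed that the largest reduced cost rule and the maximum increase rule do not have this property. One is led to ask how much the randomness of the data achieves when nothing at all is assumed about the pivot rule.

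Later work obtained much better bounds for particular algorithms. Megiddo [3] removed the dependence on $n$ in Smale's spherical model. Borgwardt [4] and Adler and Megiddo [5] proved bounds polynomial in both dimensions, and Adler, Karp and Shamir [6] treated a family of constraint-by-constraint methods. The smoothed analyses, from Spielman and Teng [7] to Bach and Huiberts [8], use the shadow vertex rule, as does [9].

A bound for all rules is a bound on the longest monotone path, also called the height of the program (see [10]). Counting bases gives $O(n^m)$, and in the worst case the exponent is indeed linear in $m$. We know of no published average-case bound, for $m$ constraints and many variables, which covers all rules and has exponent $o(m)$.

We show that for independent entries with bounded densities and exponential tails the exponent is $O(\ln^2 m/\ln\ln m)$. We also show that this order is attained for standard normal and for uniform entries. Thus randomness alone lowers the exponent from linear to polylogarithmic, for every rule. On the other hand, once Blair's restriction is dropped, no power of $n$ with exponent independent of $m$ covers all rules. Throughout, $m$ is fixed, and the multiplicative constants depend on it.

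Three ideas in the upper bound have earlier sources. Kitahara and Mizuno [11] obtain progress in the objective from lower bounds on the basic variables. Bounding all improving sequences, by showing that many small improvements are jointly unlikely, is familiar from the smoothed analysis of local search [12]. Our closed sets of columns are modelled on the closures which Shelah and Spencer [13] use for sparse random graphs.

## 2. Statement of the Problem

We study the program

$$\max\ cx,\qquad Ax\le b,\qquad x\ge 0\qquad [\,b\in\mathbb R^m,\ c\in\mathbb R^n\,],\tag{2.1}$$

where $b$ is a fixed positive vector and $A,c$ are random. Up to a change of signs this is the form used in [2].

A *column* is a vector $a_j=(c_j,A_j)\in\mathbb R^{m+1}$. We include the $m$ slack columns, which have cost zero. Put $e=(1,0,\dots,0)$ and $\bar b=(0,b)$. A *basis* is a set $B$ of $m$ columns which together with $e$ span $\mathbb R^{m+1}$. Its basic variables $x_j$ and its objective value $z$ are determined by

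$$\sum_{j\in B}x_ja_j=\bar b+ze.\tag{2.2}$$

If $y_B$ is the dual solution of $B$, the reduced cost of a vector $a$ is $\psi_B(a)=(1,-y_B)\cdot a$. Thus $\psi_B$ is the linear function which vanishes on $B$ and equals $1$ at $e$.

For the upper bound we assume:

> The entries of $A$ and $c$ are independent. Each entry $\xi$ has a density at most $\phi$, where $\phi\ge1$, and satisfies $E\exp|\xi|\le 3$. **(2.3)**

The entries need not be identically distributed, and $\phi$ may depend on $n$. So (2.3) allows small random perturbations of arbitrary data, suitably scaled. For the lower bound we assume:

> The $n$ random columns are independent, with a common bounded density which does not depend on $n$. For some $z^*>0$, this density is bounded away from zero near a positive multiple of $\bar b+z^*e$. **(2.4)**

Standard normal entries, and entries uniform on $[0,1]$, satisfy both assumptions for every positive $b$.

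Under either assumption every basis is nondegenerate with probability one. A *monotone path* is a sequence of feasible bases in which each step exchanges one column and increases $z$. Let $H$ be the largest number of steps in a monotone path. No version of the primal simplex algorithm, started at any feasible basis, makes more than $H$ pivots before it finds an optimum or an unbounded ray.

Without randomness $H$ can be of order $n^{m/2}$, as the following deformed product (compare [14]) shows. Let $m=2k$ and $n=kp$. Put $z_0=0$ and $z_i=\sum_{q=1}^p qx_{iq}$, and maximize $z_k$ subject to

$$\sum_{q\text{ odd}}x_{iq}-z_{i-1}\le(2p)^i,\qquad \sum_{q\text{ even}}x_{iq}+z_{i-1}\le(2p)^i\qquad(1\le i\le k).$$

Let $x_{i0}$ be the slack of the second inequality. If $x_{i,q-1}$ and $x_{iq}$ are basic, then $z_i=(2q-1)(2p)^i+(-1)^{q+1}z_{i-1}$. The $p^k$ bases of this form, sorted by $z_k$, form a monotone path.

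## 3. Idea of the Proof

Suppose that $m=3$, $b=(1,\,1+\varepsilon,\,1+2\varepsilon)$ and $A_1=(1,1,1)$. When $x_1$ enters the basis, the two remaining slacks become $\varepsilon$ and $2\varepsilon$. Eliminating $x_1$ leaves a program with two equations and right-hand side $\varepsilon(1,2)$. The algorithm can make many pivots in this small copy of a linear program while gaining very little.

In general, a small copy with $u$ equations appears when the cone of some $m-u$ columns passes within $\varepsilon$ of $b$. There are about $n^{m-u}$ choices of columns, and each succeeds with probability about $\varepsilon^u$. So $\varepsilon$ can be roughly as small as $n^{-m/u}$. A long path should visit many small copies and behave recursively in each.

To get from one copy to the next, however, the path must replace many columns. It turns out that this can be done with a relative gain of $n^{-\Theta(\ln m)}$ in the objective, and no less. If $H\approx n^{f(m)}$, these considerations suggest

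$$f(m)\approx\max_u\ \bigl[f(u)+\min(m/u,\ \ln m)\bigr].$$

The best choice is $u\approx m/\ln m$, which gives $\ln^2m/\ln\ln m$. This argument is only heuristic. The precise results are as follows.

**Theorem 3.1:** There is an absolute constant $C_1$ such that, for $m\ge3$ and under (2.3),

$$E\,H\le C(m)\,(n\phi)^{C_1\ln^2m/\ln\ln m},$$

where $C(m)$ depends only on $m$.

**Theorem 3.2:** There are absolute constants $C_2>0$ and $m_0$ with the following property. Fix $m\ge m_0$, a positive $b$, and a density satisfying (2.4). With probability tending to one as $n\to\infty$, there is a monotone path which starts at $x=0$ and has at least $n^{C_2\ln^2m/\ln\ln m}$ steps.

These are proved in sections 4 and 5. Together they give

**Corollary 3.3:** Let the entries of $A$ and $c$ be independent, and either all standard normal or all uniform on $[0,1]$. For fixed $m\ge m_0$ and $b>0$, both the lower and the upper limit of $\ln E H/\ln n$ lie between $C_2\ln^2m/\ln\ln m$ and $C_1\ln^2m/\ln\ln m$.

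## 4. The Number of Pivots on an Arbitrary Monotone Path

In this section $N=n\phi$, and $C$ denotes constants depending only on $m$. Since $H\le(n+m)^m$, we may assume that $N$ exceeds any such constant. Sets of columns denoted by the letter $J$ always contain the slack columns. Put $Q=4^{m+3}m$.

**Definition 4.1:** Let $a$ be a column outside $J$. Its *surprise* $s(a\mid J)$ is the largest of $0$ and the numbers

$$u\left(\log_N\frac1{\operatorname{dist}(a,V)}-1\right),$$

where $V$ is spanned by a subset of $J\cup\{e,\bar b\}$ and has codimension $u\ge1$. For a sequence $a^1,\dots,a^q$ of distinct columns outside $J$, the *surprise over $J$* is $\sum_i s(a^i\mid J\cup\{a^1,\dots,a^{i-1}\})$.

**Lemma 4.2:** With probability at least $1-2N^{-2m}$, every column has length at most $N$, and every sequence of $q\le Q$ distinct random columns has surprise at most $4(q+m)$ over the slack columns.

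**Proof:** The statement about lengths fails with probability at most $N^{-2m}$, by the tail condition in (2.3).

Fix a subspace $V$ of codimension $u$, and take a matrix whose rows are an orthonormal basis of $V^\perp$. By the Cauchy–Binet formula, one of its $u\times u$ minors has absolute value at least $1/C$. Condition on the coordinates of $a$ not used by this minor. The projection of $a$ on $V^\perp$ then has density at most $C\phi^u$, so

$$\operatorname{prob}\{\operatorname{dist}(a,V)\le t\}\le C(\phi t)^u.$$

If $|J|\le Q+m$, only $C$ subspaces occur in Definition 4.1. Hence, given the columns of $J$, we have $\operatorname{prob}\{s(a\mid J)>t\}\le CN^{-t}$ for $t\ge 0$, and so $E\,N^{s(a\mid J)/2}\le C$.

By successive conditioning and Markov's inequality, a fixed sequence of length $q$ has surprise above $4(q+m)$ with probability at most $C^qN^{-2q-2m}$. There are at most $N^q$ sequences of length $q$, and $\sum_{q\ge1}(C/N)^q\le1$. QED

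From now on we assume the conclusion of Lemma 4.2. The rest of the argument is deterministic.

Call $J$ *closed* if every sequence of $q\le6m$ further columns has surprise at most $8q$ over $J$.

**Lemma 4.3:** If $|J|\le Q/8$, then $J$ is contained in a closed set of size at most $2|J|$.

**Proof:** List the $|J|-m$ random columns of $J$. As long as the current set is not closed, append a sequence which violates the definition. Suppose that $q>0$ columns have been appended and that the list has length at most $Q$. Lemma 4.2 gives $8q<4(|J|+q)$, so $q<|J|$. The next step adds at most $6m\le6|J|$ columns, so the length stays at most $Q$. Hence $q<|J|$ throughout, and the process stops. QED

The next lemma says that a large gap among the basic variables is surprising.

**Lemma 4.4:** Let $B$ be a feasible basis and $j\in B$. Suppose that $u\ge1$ other basic variables are at most $N^{-\Lambda}x_j$. If $J$ contains $B\setminus\{a_j\}$ but not $a_j$, then $s(a_j\mid J)\ge u(\Lambda-3)$.

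**Proof:** Let $V$ be spanned by $e$, $\bar b$ and the remaining $m-u-1$ columns of $B$. Its codimension is at least $u$. Dividing (2.2) by $x_j$ gives $\operatorname{dist}(a_j,V)\le mN^{1-\Lambda}\le N^{2-\Lambda}$. QED

Put
$$L=\lfloor\log_2m\rfloor+1,\qquad D=195L+5.$$
For the next two lemmas, fix a closed set $J$ with $|J|\le Q/16$. Fix also a monotone path on which every basis has at most $w$ columns outside $J$, where $w\le m$.

For a set $K$ of columns, let $\rho(K)$ be the distance from $\bar b$ to the span of $K\cup\{e\}$. By nondegeneracy, $\rho(K)>0$ when $K$ is a proper subset of a basis. The *depth* of a column $j\in B\setminus J$ in the basis $B$ is

$$\log_N\frac{\rho(B\cap J)}{x_j}.$$

A pivot is *long* if the entering column lies outside $J$, has depth at most $D$ in the new basis, and has distance at least $N^{-D}$ from the span of the old basis.

**Lemma 4.5:** The path has at most $N^{401L}-1$ long pivots.

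**Proof:** We first bound the dual solutions. Let $a_j$ be a random column in a basis $B$. Apply Lemma 4.2 to the random columns of $B$, with $a_j$ last. It shows that $a_j$ has distance at least $N^{-8m-1}$ from the span of $e$ and the other columns of $B$. The reciprocal of this distance is the length of the corresponding row of the inverse basis matrix. Slack columns have cost zero, so

$$|y_B|\le mN^{8m+2}.\tag{4.1}$$

Now fix $K\subseteq J$, and consider the long pivots $B\to B'$ with $B'\cap J=K$. The entering column is outside $J$, so $K\subseteq B$. Write $b=\sum_{k\in K}\lambda_kA_k+b'$ with $|b'|=\rho(K)$. Put $z_K=\sum_{k\in K}\lambda_kc_k$ and $\zeta=(z-z_K)/\rho(K)$. The quantity $\zeta$ increases along the whole path. At $B$ we have $z=y_Bb=z_K+y_Bb'$, so $|\zeta|\le|y_B|$.

The reduced cost of the entering column is $|(1,-y_B)|$ times its distance from the span of $B$. Its new value is at least $N^{-D}\rho(K)$. So the pivot increases $\zeta$ by at least

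$$N^{-2D}|(1,-y_B)|\ge N^{-2D}\max(1,|\zeta|).$$

Therefore at most $3N^{2D}$ of these pivots start with $\zeta$ in any one of the intervals $[-1,1]$ and $\pm[2^i,2^{i+1}]$, $i\ge 0$. By (4.1), only $C\ln N$ of the intervals occur. Finally, there are at most $2^Q$ sets $K$, and $2D\le400L$. QED

**Lemma 4.6:** Consider a piece of the path with no long pivot. There is a closed set $J'$ with $|J'|\le4|J|$ such that every basis of the piece has at most $w/(2L)$ columns outside $J'$.

**Proof:** We divide each basis $B$ into a *head* and a *tail*. For $0\le i\le L$, let $T_i$ be the set of columns of $B\setminus J$ of depth greater than $64L+5+131i$. For $i=L$ this threshold is $D$.

If $T_L$ is empty, the tail is empty. Otherwise, since $|T_0|<2^L$, there is an $i<L$ with $|T_{i+1}|\ge|T_i|/2$, and we take the first such $T_i$ as the tail. The head is the rest of $B$. Put $k=\lfloor w/(8L)\rfloor$. We need three facts.

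(a) *The tail has at most $k$ columns.* Suppose that $T_0$ is nonempty. By (2.2), $\rho(B\cap J)\le mN\max_{j\in B\setminus J}x_j$, so some column has depth at most $2$. List $B\setminus J$ with this column last. Lemma 4.4 and the closedness of $J$ give $64L|T_0|\le8w$.

(b) *If $a\notin J$ is in the head of $B$ and the tail has $t$ columns, then $s(a\mid J'')\ge64t$ for every $J''$ which contains $B\setminus\{a\}$ but not $a$.* For $t>0$ this is Lemma 4.4, with $\Lambda=131$ and $u=|T_{i+1}|\ge t/2$.

(c) *If a pivot of the piece brings $a\notin J$ into the head of the new basis, then $s(a\mid J'')\ge64$ for every $J''$ which contains the old basis but not $a$.* Indeed, $a$ has depth at most $D$. Since the pivot is not long, $a$ is within $N^{-D}$ of the span of the old basis.

Let $B_0$ be the first basis of the piece. By Lemma 4.3 there is a closed set $J'\supseteq J\cup B_0$ with $|J'|\le2(|J|+m)\le4|J|$.

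If $k=0$, all tails are empty. By (c), the first column to enter from outside $J'$ would contradict the closedness of $J'$. So the whole piece lies in $J'$.

Now let $k\ge1$, and let $B_0,\dots,B_r$ be any initial part of the piece. We will show that $|B_r\setminus J'|\le4k$, which proves the lemma.

Put $J_0=J'$. Given $J_i$, let $t_i$ be the **last** index $t\le r$ for which the head of $B_t$ is contained in $J_i$, and put

$$J_{i+1}=J_i\cup B_{t_i}\cup B_{t_i+1}.$$

If $t_i=r$, omit $B_{t_i+1}$ and stop. The $t_i$ increase strictly, so the process does stop, and the final set contains $B_r$. Let $k_i$ be the size of the tail of $B_{t_i}$, and let $q_i=|J_{i+1}\setminus J_i|$. Then $q_i\le k_i+1$.

We claim that, for each $i\ge1$,

$$J_{i+1}\setminus J_{i-1}\ \text{ can be ordered to have surprise at least } 32q_i \text{ over } J_{i-1}.\tag{4.2}$$

Suppose first that $k_i\ge1$. Since $t_i>t_{i-1}$, the head of $B_{t_i}$ contains a column outside $J_{i-1}$. Put this column last. By (b), its surprise is at least $64k_i\ge32q_i$.

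Suppose next that $k_i=0$, so that $B_{t_i}\subseteq J_i$. If $t_i=r$, then $q_i=0$. Otherwise the head of $B_{t_i+1}$ is not contained in $J_i$, so the entering column is in that head and outside $J_i$. Put it last and use (c). This proves (4.2).

Fix $h\ge 1$. The sets in (4.2) for odd $i\le h$ follow one another without overlap, and so do those for even $i\le h$. One of the two parities therefore gives an ordering of $J_{h+1}\setminus J'$ with surprise at least $16(q_1+\dots+q_h)$ over $J'$. If $q_0+\dots+q_h\le6m$, closedness bounds this surprise by $8(q_0+\dots+q_h)$. Hence

$$q_1+\dots+q_h\le q_0.\tag{4.3}$$

The size condition holds by induction on $h$, because (4.3) for $h-1$ gives $q_0+\dots+q_h\le2q_0+q_h\le3(m+1)$. Taking the last $h$, we obtain

$$|B_r\setminus J'|\le2q_0\le2(k+1)\le4k.\qquad\text{QED}$$

**Proof of Theorem 3.1:** Take any monotone path. Begin with $w=m$ and a closed set of size at most $2m$. Removing the long pivots leaves at most $N^{401L}$ pieces. By Lemma 4.6, each piece satisfies the same hypotheses with $w$ divided by $2L$ and with a closed set at most four times as large.

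Repeat this $\nu=\lfloor\ln m/\ln(2L)\rfloor+1$ times. Since $\nu\le m$, all the closed sets have size at most $Q/16$. At the end $w<1$, so each piece lies inside its closed set and has at most $2^Q$ bases. Thus

$$H\le2^QN^{401L\nu}.$$

The cases excluded by Lemma 4.2 contribute at most $2N^{-2m}(n+m)^m\le2$ to the expectation. Since $L\nu=O(\ln^2m/\ln\ln m)$, the theorem follows. QED

## 5. The Construction of a Long Path

We build the path in a bounded number of levels. At each level we have a sequence of partial bases which satisfy (2.2) approximately. The next level adds columns and refines the sequence. The first levels produce many small copies, the later ones reduce all the errors, and the last one completes the bases.

Scale $b$ so that the multiple in (2.4) is $1$. Constants, including those in $O$ and $\Omega$, may now depend on $m$, $b$ and the density. They never depend on $n$ or on a position in a sequence. Let $m$ be large, and put

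$$\ell=\lfloor\tfrac14\log_2m\rfloor,\qquad M=\lfloor n^{\ell/60}\rfloor,\qquad \delta_0=1/\ln n.$$

**Stable lists.** A list of vectors is *stable* if their lengths are $O(1)$ and their smallest singular value is $\Omega(1)$. Stability survives passing to a sublist and making sufficiently small constant perturbations. It also survives a bounded number of sign changes and additions of a bounded multiple of one member to another. When two lists are related by these last operations, we say that one *reduces to* the other.

Given a bounded number of proper subspaces, some unit vector has distance $\Omega(1)$ from all of them, since thin neighborhoods of the subspaces cannot cover the sphere. We call vectors chosen in this way *free*. Each free vector below occurs in a bounded number of lists that we need to be stable. Each such list has at most $m+1$ members, and consists of a previously fixed stable list together with free vectors. Choosing the free vectors one after another therefore makes all these lists stable.

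**The supply of columns.** Divide the random columns into $m$ pools of size $\lfloor n/m\rfloor$. Each level uses a new pool. Let $v_0$ be a unit vector orthogonal to $e$ and $\bar b$. With probability tending to one, the first pool contains a column $a_0$ within $\delta_0/2$ of $\bar b+z^*e-\delta_0v_0$.

In the pool for each level we replace every column $a$ by $(a-a_0)/\lambda$, where $\lambda>0$ is a small constant. The new columns have a bounded density, which is bounded below on as large a ball about the origin as that level requires.

This replacement is harmless. The bases constructed from these pools will contain $a_0$ with value $1+O(\delta_0)$, and their other variables will be positive and $O(\delta_0)$. Undoing the replacement therefore preserves their feasibility. It also preserves their spans, their objective values and the signs of their reduced costs.

At each level we first specify *ideal* vectors, using only the earlier pools. We then replace each ideal vector by a column of the new pool within distance $\eta$ of it. The constant $\eta>0$ is chosen after the other constants of that level. With probability tending to one, every point of the relevant ball is within $\eta$ of a pool column. A column may be used at many positions of the sequence.

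Some groups of columns must satisfy a much more accurate condition. A *block* of size $p$ with *target* $t$ consists of $p-1$ free vectors and one more ideal vector, the *key*, chosen so that the $p$ vectors sum to $t$.

**Lemma 5.1:** Consider a block of size $p$ with bounded target $t$. Let $X$ be a set of $k$ earlier columns which forms a stable list with the free vectors of the block. Suppose that

$$h=m+2-k-p\ge1,\qquad \varepsilon=o(1),\qquad \varepsilon^{-h}\le n^{p/2}.$$

Fix $\tilde t=t+O(\varepsilon)$. With probability $1-\exp(-\Omega(\sqrt n))$, the pool contains columns $g_1,\dots,g_p$, each within $\eta$ of the corresponding vector of the block, such that

$$\Bigl|\,\tilde t-\sum_{j=1}^p(1+\beta_j)g_j-\sum_{i\in X}\xi_ia_i\Bigr|\le\eta\varepsilon\tag{5.1}$$

for some numbers $\beta_j,\xi_i$ of absolute value at most $\eta$.

**Proof:** Let $g_p$ correspond to the key. Call a $p$-tuple *good* if it satisfies the conclusion with $\beta_p=0$.

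Take a constant $\eta'$ much smaller than $\eta$, and fix $g_1,\dots,g_{p-1}$ within $\eta'$ of their ideal vectors. Together with $X$ they form a stable list, whose span has codimension $h$. Let the coefficients $\beta_j$ ($j<p$) and $\xi_i$ range over $[-\eta',\eta']$, and let the error in (5.1) range over a ball of radius $\eta\varepsilon$ orthogonal to this span. The resulting values of $g_p$ are all within $\eta$ of the key, and they fill a set of volume $\Omega(\varepsilon^h)$. So a random tuple is good with probability $\Omega(\varepsilon^h)$.

Now fix all members of a tuple except $g_j$. For the tuple to be good, $g_j$ must lie in a bounded region, within $O(\varepsilon)$ of an affine subspace of codimension at least $h$. For $j=p$ this is immediate. For $j<p$, use the span of $X$, of $\tilde t-g_p$, and of the $g_i$ with $i\ne j,p$. Thus the conditional probability of being good is $O(\varepsilon^h)$.

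Take $p$ disjoint sets of $\lfloor\sqrt n\rfloor$ pool columns, and let $W$ count the good tuples whose $j$th member comes from the $j$th set. The first estimate gives $EW=\Omega(n^{p/2}\varepsilon^h)=\Omega(1)$. Of two distinct tuples, the second has a member which is not in the first, so the second estimate gives $EW^2\le EW+O((EW)^2)$. Hence $\operatorname{prob}\{W>0\}\ge(EW)^2/EW^2=\Omega(1)$. The pool allows $\Omega(\sqrt n)$ independent trials. QED

We apply Lemma 5.1 only polynomially many times. With probability tending to one every application succeeds, and we assume this below.

**Definition 5.2:** A *state* $(X,z,\delta,r)$ consists of a set $X$ of columns containing $a_0$, a value $z$, a *scale* $0<\delta\le\delta_0$, and a *residual* $r$, such that

$$\bar b+ze=\sum_{j\in X}x_ja_j+\delta r.\tag{5.2}$$

We require that the list $(X,e,r)$ be stable and that every $x_j$ be positive and $\Omega(\delta)$. The coefficient of $a_0$ must be $1+O(\delta_0)$, and the others $O(\delta_0)$.

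A *chain of deficiency $d$* is a sequence of states with $|X|=m-d$ which has two further properties. Consecutive sets $X$ differ by the exchange of at most one column. Also, the list

$$(X,e,r,r')\tag{5.3}$$

is stable whenever $r'$ is the residual of a neighbor of the state $(X,z,\delta,r)$.

A chain is *spaced* if some of its states are *marked* and each state is given an interval centered at its value $z$, as follows. The intervals have disjoint interiors and increase along the chain. Each has length at most $\delta$. The length is $\Omega(\delta)$ for a marked state and $\Omega(\delta/M)$ for an unmarked one.

We start with the single marked state which has $X=\{a_0\}$, $x_0=1$, $z=z^*$, $\delta=\delta_0$ and an interval of length $\delta_0$. Its residual is within $1/2$ of $v_0$, so this is a spaced chain of deficiency $m-1$.

**Lemma 5.3:** From a spaced chain of deficiency $d\ge2\ell$, one level produces a spaced chain of deficiency $\lceil d/\ell\rceil$ with $M$ times as many marked states.

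**Proof:** Put $p=d-\lceil d/\ell\rceil$ and $\varepsilon=1/M$. Between any two consecutive old states, and at the two ends of the chain, place a set of $p$ free vectors, which we call a *gate*.

For each old state $(X,z,\delta,r)$ we form a sequence of $p$-element sets, called *windows*. It begins with the left gate and ends with the right gate. In between it passes through $M$ blocks of size $p$ if the state is marked, and through none otherwise. We go from each of these sets to the next by exchanging one vector at a time, with keys leaving first and entering last. So every window is either a whole block or a set of free vectors.

Cut the interval of the old state into equal parts, one for each window. For a window $Y$, let $z_Y$ be the midpoint of its part, and put

$$t_Y=r+\frac{z_Y-z}{\delta}\,e.$$

This vector is bounded, and $\bar b+z_Ye=\sum_Xx_ja_j+\delta t_Y$. The window gives a new state with columns $X\cup Y$ and value $z_Y$, in one of two ways.

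- If $Y$ consists of free vectors, give each of its columns the coefficient $\delta$. The new state is unmarked, with scale $\delta$ and residual $t_Y-\sum_{g\in Y}g$.
- If $Y$ is a block, let its target be $t_Y$. Take a further free vector $v$ and apply Lemma 5.1 with $\tilde t=t_Y-\varepsilon v$. The new state is marked, with scale $\varepsilon\delta$ and residual within $\eta$ of $v$.

Lemma 5.1 applies because $h=\lceil d/\ell\rceil+2$, so that $h\ell/60\le d/60+\ell/20\le p/2$. The old coefficients change by at most $\eta\delta$, so they remain $\Omega(\delta)$. A marked old state has $(M+1)p+1$ windows and an unmarked one has $p+1$, so the new intervals have the required lengths. The exchange between two consecutive old states takes place while the window is their common gate.

It remains to check (5.3), and it suffices to do so for the ideal vectors. There are three kinds of consecutive pairs.

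1. Two free windows $Y,Y'$ belong to the same old state. Then (5.3) reduces to $(X,e,r,Y\cup Y')$.
2. One window is a block, and the other has a free vector $f$ in place of the key. Up to bounded multiples of $e$, the two residuals are $v$ and the key minus $f$. For either state, (5.3) reduces to $(X,e,r)$ together with $f$, $v$ and the free vectors of the block.
3. The window is a gate $Y$, and the old state changes. Then (5.3) reduces to an old list (5.3) together with $Y$.

Each list consists of an old stable list and free vectors, and has $m-d+p+3\le m+1$ members. QED

The errors in the unmarked states are still too large compared with their intervals. The next lemma reduces the errors of all states at once. To make an exchange in the old chain, it uses a group of columns which corrects the errors both before and after the exchange.

**Lemma 5.4:** From a chain of deficiency $d\ge30$ with at least two states, one level produces a chain of deficiency at least $d/2$. Each old state, of value $z$ and scale $\delta$, is replaced by a nonempty run of $O(1)$ states of value $z$ and scale $n^{-1/30}\delta$.

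**Proof:** Put $p=\lfloor d/10\rfloor$ and $\varepsilon=n^{-1/30}$. We use two kinds of groups, each with $2p$ vectors.

For an old state $(X,z,\delta,r)$, the *single group* is a block of size $2p$ with target $r$. We take a further free vector $v$ and apply Lemma 5.1 with $X$ and $\tilde t=r-\varepsilon v$.

For two consecutive old states, with columns $X,X'$ and residuals $r,r'$, the *double group* consists of two blocks of size $p$, with targets $2r-r'$ and $r'-r$. With weights $(1,1)$ the two targets sum to $r$, and with weights $(1,2)$ they sum to $r'$. We take two new free vectors $v,v'$ and apply Lemma 5.1 to both blocks, with the columns $X\cap X'$. The vectors $\tilde t$ are obtained from the targets by replacing $r,r'$ with $r-\varepsilon v,\ r'-\varepsilon v'$. We call the key of the first block the *key* of the group, and the key of the second block its *link*.

In all these applications $h\le d$ and $d/30\le p/2$, as Lemma 5.1 requires. Thus a single group can be used to lower the scale of its old state by the factor $\varepsilon$, and a double group can be used in this way for either of its two old states. In each case the new residual is within $3\eta$ of the free vector assigned to that group and that old state. The old coefficients change by at most $3\eta$ times the old scale.

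Arrange the groups $G_1,G_2,\dots$ in the order of the old chain, so that single and double groups alternate. Write $G_i^-$ for $G_i$ without its key. A window now consists of one whole group, which is *active*, and $2p-1$ inactive vectors. While $G_i$ is active we proceed as follows.

1. If $G_i$ is a double group, pass from its first old state to its second.
2. Replace the inactive vectors $G_{i-1}^-$ by $G_{i+1}^-$, one at a time. If there are links among them, the old link leaves first and the new link enters last.
3. Exchange the key of $G_i$ for the key of $G_{i+1}$, which then becomes active.

We begin with the window $G_1\cup G_2^-$, and stop when the last group becomes active.

Each window, together with the current old state, gives a new state. We use the active group to lower the scale to $\varepsilon\delta$, and give each inactive column the coefficient $\varepsilon\delta$. The ideal residual is the assigned free vector minus the sum of the inactive vectors. The new deficiency is $d-4p+1\ge d/2$.

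We check (5.3) for the ideal vectors. For an exchange in step 2, the list reduces to $X$, $e$, the union of the two windows, and one assigned free vector. For steps 1 and 3, it reduces to $X$, $e$, the window, and two different assigned free vectors.

In every case the window vectors in this list are all free, except for the key of one group and at most one link. Enlarge the list by the remaining free vectors of the at most three groups involved. Subtracting free vectors turns the key and the link into their targets. These reduce to the residual of the current old state and, if there is a link, the residual of one of its old neighbors. So the enlarged list reduces to a sublist of an old list (5.3) together with at most $6p+2$ free vectors. It has at most $m-d+6p+5\le m+1$ members, and is therefore stable. QED

Finally we need a way to join two feasible bases. Write $B\preceq B'$ if both are feasible and every column of $B\setminus B'$ has negative reduced cost at $B'$. In that case $B'$ is the unique optimum of the program restricted to the columns $B\cup B'$. The simplex algorithm for this restricted program gives a monotone path from $B$ to $B'$.

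**Lemma 5.5:** Let $(X,e,w_1,\dots,w_d)$ be a stable list of $m+1$ vectors. Let $s,\theta,\alpha_1,\dots,\alpha_d$ be positive constants, and put

$$t=\sum_j\alpha_jw_j,\qquad\alpha=\sum_j\alpha_j,\qquad u_j=t+se+\theta\Bigl(w_j+\frac s\alpha e\Bigr).$$

Then $(X,e,u_1,\dots,u_d)$ is stable, and $t+se=\sum_j\alpha_ju_j/(\alpha+\theta)$. Each $w_j$ has reduced cost $-s/\alpha$ at the basis $X\cup\{u_1,\dots,u_d\}$.

**Proof:** Put $w_j'=w_j+(s/\alpha)e$. Then $u_j=\sum_i\alpha_iw_i'+\theta w_j'$. This change of vectors has eigenvalues $\theta$ and $\alpha+\theta$, so it is invertible, and the $u_j$ span the same space as the $w_j'$. All three statements follow. QED

**Proof of Theorem 3.2:** Apply Lemma 5.3 a total of $I=\lfloor\ln m/(2\ln\ell)\rfloor$ times. We obtain a spaced chain with $M^I$ marked states and deficiency at least $\sqrt m/2$. Call its states the *ancestors*.

Next apply Lemma 5.4 a total of $\ell$ times. The deficiency stays at least $m^{1/4}/2\ge30$; let $d$ be its final value. An ancestor of scale $\delta^*$ is replaced by a run of $O(1)$ states with the same value and with scale $n^{-\ell/30}\delta^*\le\delta^*/M^2$.

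Let $(X,z,\delta,r)$ be the $i$th state in its run. Put

$$t^{\rm in}=r+2ie,\qquad t^{\rm out}=t^{\rm in}+e.$$

Replacing $r$ by these vectors in (5.2) replaces $z$ by $z^{\rm in}=z+2i\delta$ and $z^{\rm out}=z^{\rm in}+\delta$.

*Passing from one state to the next.* Let primes refer to the next state. Choose free vectors $w_3,\dots,w_d$, and define $w_1,w_2$ by

$$\sum_jw_j=t^{\rm out},\qquad w_2+\sum_jw_j=(t')^{\rm in}.$$

By (5.3), both $(X,e,w_1,\dots,w_d)$ and $(X',e,w_1,\dots,w_d)$ are stable. Let $Z$ consist of columns from a new pool which are within $\eta$ of the $w_j$.

For the ideal vectors, (5.2) gives an exact positive solution of (2.2). By stability, passing to $Z$ changes the basic variables and the objective value by $O(\eta\delta)$. So $X\cup Z$ is a feasible basis, with value within $\delta/10$ of $z^{\rm out}$. Likewise $X'\cup Z$ is a feasible basis, with value within $\delta'/10$ of $(z')^{\rm in}$.

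The second value is the larger. For two states in the same run, this holds because $(z')^{\rm in}=z^{\rm out}+\delta$. For states in different runs, each value lies in the interior of its ancestor's interval, because $O(\delta^*/M^2)$ is small compared with $\delta^*/M$. Thus $X\cup Z\to X'\cup Z$ is an improving pivot.

*Crossing a state.* A state with two neighbors now has an incoming basis $X\cup Z^-$ and an outgoing basis $X\cup Z^+$. Apply Lemma 5.5 to the ideal vectors of $Z^-$, with $t=t^{\rm in}$ and $s=1/2$.

At the ideal outgoing basis, $t^{\rm out}$ has reduced cost zero. So each $u_j$ has reduced cost $-1/2+O(\theta)$ there. Fix $\theta$ small, and then $\eta$ much smaller. If $U$ consists of pool columns within $\eta$ of the $u_j$, the lemma shows that $X\cup U$ is feasible and that

$$X\cup Z^-\ \preceq\ X\cup U\ \preceq\ X\cup Z^+.$$

We have now joined all the pivots above into one monotone path with at least $M^I-1$ steps.

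*Starting at the origin.* The first basis $B_1$ of this path has value $z^*+o(1)$, and $\psi_{B_1}$ has bounded norm by stability. Choose a constant $0<s<z^*$ such that the density in (2.4) is bounded below near $\bar b+se$. Apply Lemma 5.5 with $X$ empty, the slack columns as the $w_j$, and $\alpha_j=b_j$, so that $t=\bar b$.

For small $\theta$, the $u_j$ lie where the density is bounded below. Also $\psi_{B_1}(u_j)=s-z^*+o(1)+O(\theta)$, which is negative and bounded away from zero. Sufficiently close columns from an unused pool, taken in their original form, give a feasible basis $U$ with

$$\text{slack basis}\ \preceq\ U\ \preceq\ B_1.$$

So the path can be extended backward to $x=0$.

For large $n$ we have $M^I-1\ge n^{\ell I/61}$. For large $m$, the product $\ell I$ is at least an absolute positive constant times $\ln^2m/\ln\ln m$. QED

## 6. Concluding Remarks

The bound in Theorem 3.1 does not depend on $b$. It therefore holds for a random positive $b$ which is independent of $A$ and $c$. It also holds when $b\ge0$ has zero entries and ties are broken lexicographically: replace $b$ by $b+(\varepsilon,\varepsilon^2,\dots,\varepsilon^m)$, let $\varepsilon\to0$, and apply Fatou's lemma.

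By duality, both theorems apply to the dual simplex algorithm for $\min\{yb: yA\ge c,\ y\ge0\}$, a program with few variables and many random constraints.

For rules which avoid dominated columns, and identically distributed entries, the polylogarithmic bound of [2] is much smaller than ours. Theorem 3.2 shows that some restriction of this kind is necessary for such a bound. That theorem concerns the slowest path, and gives no lower bound for any particular rule used in practice.

Our constants grow rapidly with $m$, so the results say nothing when $n$ is only polynomial in $m$. We have also not tried to bring $C_1$ and $C_2$ together. It would be interesting to know whether $\ln EH/\ln n$ converges for each fixed $m$, and whether the limit is the same for normal and uniform entries.
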